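\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\bf E}}
\newcommand{\Ex}{{\bf E}^x}
\newcommand{\Px}{{\bf P}^x}
\newcommand{\R}{{\mathbb R}}
\newcommand{\LL}{{\mathbb L}}
\newcommand{\F}{{\cal F}}
\newcommand{\II}{{\bf 1}}

\title{\bf A Variational Criterion for Threshold Strategies in Optimal Stopping of Strong Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract:}
Arkin and Slastnikov showed that, for a one-dimensional diffusion, the best threshold rule is optimal among all stopping times exactly when the payoff is excessive beyond the threshold. We extend this criterion to every c\`adl\`ag strong Markov process on a Polish space and to thresholds for any continuous function of the state. The payoff has to be nonnegative from the threshold on and lower semicontinuous at the threshold, and excessivity is asked of the reward of the rule. Under two linear bounds on the effect of raising the threshold, a rule that is only $\varepsilon$-optimal among thresholds loses $O(\sqrt\varepsilon)$, and this order is sharp. For smooth uniformly elliptic diffusions and $C^2$ payoffs, a rule whose reward dominates the payoff need only be compared with other thresholds at one initial state. This last result assumes boundedness conditions, a connected region with an exterior corkscrew property, and a threshold variable comparable with the distance to the region.
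\end{quote}

\section{Introduction}

Suppose that a strong Markov process $X_t$, $t\ge0$, with state space $D$ is observed, and that stopping it in the state $x$ pays $g(x)$. For a discount rate $\rho>0$, the optimal stopping problem is
\begin{equation}\label{os}
U(x)=\sup_\sigma \Ex e^{-\rho\sigma}g(X_\sigma)\II_{\{\sigma<\infty\}},
\end{equation}
where $\sigma$ runs over all stopping times for which the expectation is defined.

The usual way to prove that the exit time from a region is optimal is to check that its expected reward is an excessive majorant of $g$ (see \cite{PS}). The difficulty lies at the boundary of the region. In the free-boundary approach it is overcome by smooth pasting and a change of variable formula, which require some regularity of the reward and of the boundary \cite{BO,CD}. Other methods represent the reward as a Green potential or as an expected supremum \cite{CM,CST,CCMS}. For one-dimensional diffusions one can also use the description of excessive functions by concavity \cite{DK,LZ}.

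The variational approach of Arkin and Slastnikov \cite{AS} first optimizes over the exit times from a one-parametric family of regions. It then asks whether the winner solves (\ref{os}). Their Theorem 3 answers this for a regular one-dimensional It\^o diffusion and the times of first passage above a level. Let the level $p^*$ be the best one for every initial state, let $g\ge0$ above $p^*$, and let $g'(p^*{+}0)$ exist. Then the threshold rule solves (\ref{os}) if and only if $g$ is $\rho$-excessive for the process started above $p^*$ and absorbed at $p^*$. The proof rests on the one-dimensional theory of \cite{LZ}.

This work was continued in \cite{AS17,A20,AS21}. Parametric classes of stopping times are studied in \cite{A20}, with the detailed analysis again given for one-dimensional diffusions.\footnote{The full texts of these three papers were not available to us.} For real-valued processes with jumps, threshold rules have been justified under assumptions on the process or the payoff, such as one-sided jumps \cite{EY,LoZ,CM24}, log-concavity \cite{LY}, or monotonicity of a ladder height problem \cite{CI}. For strong Feller processes, Egami and Koike \cite{EK} bound the loss of an entry time into a set that is already known to lie in the optimal stopping region. We know of no earlier version of the criterion of \cite{AS} for general Markov processes.

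We strengthen that criterion in three ways.

First, Theorem 1 proves it for every c\`adl\`ag strong Markov process and the regions $\{q\le p\}$, where $q$ is any continuous function. The dimension is arbitrary, the process may degenerate or jump, and nothing is assumed about the boundary. The derivative of $g$ is replaced by one-sided lower semicontinuity. This assumption can be omitted for regular one-dimensional diffusions, but not for planar Brownian motion.

Second, Theorem 2 makes the criterion quantitative. Suppose that the excessivity condition holds, but $p^*$ is only $\varepsilon$-optimal in the family. Under two linear bounds on the effect of raising the threshold, the loss against all stopping times is $O(\sqrt\varepsilon)$. The exponent $1/2$ is best possible.

Third, the variational problem is naturally posed for a fixed initial state, whereas the criterion involves all of them. Theorem 3 shows that one state is enough once the reward of the rule dominates $g$. Here the process is a smooth uniformly elliptic diffusion in $\R^n$, and the payoff is $C^2$ and satisfies a boundedness condition. The region is connected and has an exterior corkscrew property, and $q-p^*$ is comparable with the distance to it. Corners and fractal boundaries are allowed.

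Section 2 contains Theorems 1 and 2. Section 3 contains Theorem 3 and applications to investment timing with several factors. Section 4 gives the examples showing sharpness.

\section{Variational approach for strong Markov processes}

Let $D$ be a Polish space and $g$ a Borel function on it. The process is time-homogeneous and is realized on the canonical space of paths that are right-continuous with left limits in $D$ before a lifetime $\zeta\le\infty$. The shifts are denoted by $\theta_t$. The map $x\mapsto\Px$ is Borel, and the strong Markov property holds for the usual augmentation $(\F_t)$ of the natural filtration. Payoffs and other rewards are taken to be zero at times $t\ge\zeta$, including $t=\infty$, so we omit the indicator in (\ref{os}).

\subsection{One-parametric family of regions}

Given a continuous function $q:D\to\R$, put
\[
G_p=\{q\le p\},\qquad \tau_p=\inf\{0\le t<\zeta:\ q(X_t)>p\},\qquad p\in\R,
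\]
with $\inf\emptyset=\infty$, and
\[
H_pF(x)=\Ex e^{-\rho\tau_p}F(X_{\tau_p}),\qquad V_p=H_pg .
\]
By right-continuity, $q(X_{\tau_p})\ge p$ when $\tau_p<\infty$. Our regions are closed. For a regular one-dimensional diffusion, $q(x)=x$ and an interior level $p$, the time $\tau_p$ is a.s.\ equal to the threshold time of \cite{AS}.

Fix $p^*$ and write
\[
G=G_{p^*},\qquad V=V_{p^*},\qquad T=\inf\{t\ge0:\ X_t\in G\}.
\]
Any nonempty closed set $G\ne D$ arises in this way, with $q(x)={\rm dist}(x,G)-{\rm dist}(x,D\setminus G)$ and $p^*=0$. We use the following assumptions.

\begin{description}
\item[(A1)] \emph{Sign}: $g\ge0$ on $\{q\ge p^*\}$.
\item[(A2)] \emph{Semicontinuity}: if $q(z)=p^*$, $q(y_n)>p^*$ and $y_n\to z$, then $\liminf g(y_n)\ge g(z)$.
\end{description}

Under (A1), $V_p$ is a Borel function with values in $[0,\infty]$ for every $p\ge p^*$.

Adapting the definition in \cite{AS}, we call a Borel function $F:D\to[0,\infty]$ \emph{$\rho$-excessive outside $G$} if
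\begin{equation}\label{exc}
\Ex e^{-\rho(\sigma\wedge T)}F(X_{\sigma\wedge T})\le F(x)
\end{equation}
for all $x\notin G$ and all stopping times $\sigma$. For $x\in G$ the inequality is trivial, so it says nothing about crossings of $\partial G$. The next lemma deals with these. Its proof cuts the path at successive crossings of two levels, a device familiar from Doob's upcrossing inequality and from the Schwarz alternating method.
\medskip

{\bf Lemma 1.} {\it Let $F$ be $\rho$-excessive outside $G$, and let $H_pF\le F$ on $G$ for some $p>p^*$. Then, for every $x\in D$ and every stopping time $\sigma$,}
\[
\Ex e^{-\rho\sigma}H_pF(X_\sigma)\le F(x).
\]

{\sc Proof.} Put $Z_t=e^{-\rho t}F(X_t)$ and $\hat\sigma=\sigma+\tau_p\circ\theta_\sigma$. By the strong Markov property, the left-hand side equals $\Ex Z_{\hat\sigma}$. Define
\[
\beta_0=0,\qquad \alpha_k=\beta_{k-1}+T\circ\theta_{\beta_{k-1}},\qquad \beta_k=\alpha_k+\tau_p\circ\theta_{\alpha_k}\quad(k\ge1).
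\]
We claim that
\begin{equation}\label{chain}
\Ex Z_{\hat\sigma\wedge\beta_k}\le\Ex Z_{\hat\sigma\wedge\alpha_k}\le\Ex Z_{\hat\sigma\wedge\beta_{k-1}} .
\end{equation}

Suppose that $\hat\sigma\ge\alpha_k$. Then every $t\ge\sigma$ with $q(X_t)>p$ satisfies $t\ge\alpha_k$, and hence $t\ge\beta_k$. So $\hat\sigma\ge\beta_k$. Also $X_{\alpha_k}\in G$ when $\alpha_k<\infty$, since $G$ is closed. Therefore
\[
\Ex[Z_{\hat\sigma\wedge\beta_k};\,\hat\sigma\ge\alpha_k]
=\Ex[e^{-\rho\alpha_k}H_pF(X_{\alpha_k});\,\hat\sigma\ge\alpha_k]
\le\Ex[Z_{\alpha_k};\,\hat\sigma\ge\alpha_k].
\]
Adding $\Ex[Z_{\hat\sigma};\,\hat\sigma<\alpha_k]$ gives the first inequality in (\ref{chain}).

For the second, write $\beta=\beta_{k-1}$. We use the decomposition of stopping times from \cite{CP}: almost surely on $\{\beta\le\hat\sigma,\ \beta<\infty\}$,
\[
\hat\sigma(\omega)=\beta(\omega)+S(\omega,\theta_\beta\omega),
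\]
where $S$ is $\F_\beta\otimes\F_\infty$-measurable and each $S(\omega,\cdot)$ is a stopping time. (To obtain $S(\omega,\omega')$, take a version of $\hat\sigma$ for the uncompleted right-continuous filtration. Evaluate $(\hat\sigma-\beta(\omega))^+$ on the path that follows $\omega$ before time $\beta(\omega)$ and then runs through $\omega'$.) On this event, the strong Markov property at $\beta$ and (\ref{exc}) for $S(\omega,\cdot)$ give $\Ex[Z_{\hat\sigma\wedge\alpha_k}\,|\,\F_\beta]\le Z_\beta$. Off this event, $\hat\sigma\wedge\alpha_k=\hat\sigma\wedge\beta$. This proves (\ref{chain}).

Thus $\Ex Z_{\hat\sigma\wedge\beta_k}\le F(x)$ for all $k$. We have $q(X_{\alpha_k})\le p^*<p\le q(X_{\beta_k})$ whenever $\beta_k<\infty$, and $q(X_t)$ has left limits before $\zeta$. So the times $\beta_k$ cannot accumulate before $\zeta$. On $\{\hat\sigma<\zeta\}$ it follows that $\hat\sigma\wedge\beta_k=\hat\sigma$ for large $k$, and elsewhere $Z_{\hat\sigma}=0$. Fatou's lemma gives $\Ex Z_{\hat\sigma}\le F(x)$. $\square$
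\medskip

{\bf Theorem 1.} {\it Assume {\rm(A1)} and {\rm(A2)}. The time $\tau_{p^*}$ is optimal in {\rm(\ref{os})} for all $x\in D$ if and only if the following conditions hold:

{\rm(i)} $V\ge g$ on $G$;

{\rm(ii)} $V_{p_n}\le V$ on $G$ for some sequence $p_n>p^*$ decreasing to $p^*$;

{\rm(iii)} $V$ is $\rho$-excessive outside $G$.

In particular, if $\tau_{p^*}$ is optimal in the class $\{\tau_p,\ p\in\R\}$ for all $x\in D$, then it is optimal among all stopping times for all $x\in D$ if and only if {\rm(iii)} holds.}
\medskip

{\sc Proof.} Let $U=V$. Then (i) and (ii) are clear. Given $\sigma$, put $\sigma'=\sigma\wedge T$ and $\sigma''=\sigma'+\tau_{p^*}\circ\theta_{\sigma'}$. Then
\[
\Ex e^{-\rho\sigma'}V(X_{\sigma'})=\Ex e^{-\rho\sigma''}g(X_{\sigma''})\le U(x)=V(x),
\]
which is (iii). This part does not use (A2).

For the converse, we first show that for every sequence $p_n>p^*$ decreasing to $p^*$,
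\begin{equation}\label{lim}
V\le\liminf_{n}V_{p_n}\quad\text{on }D.
\end{equation}
Since $\{q>p^*\}=\bigcup_n\{q>p_n\}$, we have $\tau_{p_n}\downarrow\tau_{p^*}$. Let $\tau_{p^*}<\infty$. If $q(X_{\tau_{p^*}})>p^*$, then $\tau_{p_n}=\tau_{p^*}$ for large $n$. Otherwise $q(X_{\tau_{p^*}})=p^*$, and (A2) applies to $y_n=X_{\tau_{p_n}}\to X_{\tau_{p^*}}$. So (\ref{lim}) follows from (A1) and Fatou's lemma.

Now assume (i)--(iii). Outside $G$ we have $V=g$, so $g\le V$ on $D$. By (\ref{lim}), Fatou's lemma and Lemma 1 with $F=V$,
\[
\Ex e^{-\rho\sigma}g(X_\sigma)\le\Ex e^{-\rho\sigma}V(X_\sigma)\le\liminf_n\Ex e^{-\rho\sigma}V_{p_n}(X_\sigma)\le V(x).
\]
Here we used that $H_{p_n}V=V_{p_n}$, which holds because $X_{\tau_{p_n}}\notin G$. Hence $U=V$.

Finally, optimality in the class gives (ii) directly. It gives (i) because $V_p(x)=g(x)$ for $p<q(x)$. $\square$
\medskip

{\bf Remark.} Suppose that the paths are continuous and that $\tau_{p^*}=0$ a.s.\ from every point of $\{q=p^*\}$. Then (\ref{exc}) involves only points at which $V=g$. So (iii) is a condition on $g$ alone, as in \cite{AS}. If the process can jump into $G$, then (iii) also involves the values of $V$ at the landing points.
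\medskip

For one-dimensional diffusions we recover the criterion of \cite{AS}, now with arbitrary scale function and speed measure and with no regularity of $g$.
\medskip

{\bf Corollary 1.} {\it Let $X$ be a regular diffusion on $D=(l,r)$, let $q(x)=x$ and $p^*\in D$, and let $g$ be Borel and nonnegative on $[p^*,r)$. Suppose that $\tau_{p^*}$ is optimal in $\{\tau_p,\ p\in D\}$ for all $x$. Then it is optimal in {\rm(\ref{os})} for all $x$ if and only if $F=g$ satisfies {\rm(\ref{exc})} for all $x>p^*$ and all $\sigma$.}
\medskip

{\sc Proof.} Conditions (i) and (ii) hold as above, and the Remark applies. It remains to derive (A2) from (\ref{exc}). Taking $\sigma=\infty$ gives $g(y)\ge g(p^*)\E^ye^{-\rho T}$, and $\E^ye^{-\rho T}\to1$ as $y\downarrow p^*$. $\square$
\medskip

End points may be added to $D$, provided that (i)--(iii) are required at them too.

\subsection{Nearly optimal thresholds}

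For $p>p^*$ define
\[
\kappa(p)=\sup_{x\in G}\frac{(V_p(x)-V(x))^+}{1-\Ex e^{-\rho\tau_p}},\qquad
\delta(p)=\sup_{x\in D}\,(g(x)-V_p(x))^+ .
\]
The denominator is positive, because $\tau_p>0$ when the process starts in $G$. Both quantities are computed from threshold rules only.
\medskip

{\bf Theorem 2.} {\it Assume {\rm(A1)}, and let $V$ be finite and $\rho$-excessive outside $G$.

{\rm a)} For every $p>p^*$ we have $0\le U-V\le\kappa(p)+\delta(p)$ on $D$.

{\rm b)} If also {\rm(A2)} holds and $V\ge g$, then $U-V\le\liminf_{p\downarrow p^*}\kappa(p)$ on $D$.

{\rm c)} Let $K,\lambda,s_0>0$ and $0<\varepsilon\le K\lambda s_0^2$. Suppose that for all $p=p^*+s$ with $0<s\le s_0$,
\begin{equation}\label{lin}
V_p\ge g-Ks\ \text{ on }D,\qquad 1-\Ex e^{-\rho\tau_p}\ge\lambda s\ \text{ for }x\in G,
\end{equation}
and $V_p\le V+\varepsilon$ on $G$. Then}
\[
0\le U-V\le2\sqrt{K\varepsilon/\lambda}\quad\text{\it on }D.
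\]

{\sc Proof.} Let $\kappa(p)<\infty$ and put $F=V+\kappa(p)$. This function is $\rho$-excessive outside $G$. For $x\in G$, the definition of $\kappa(p)$ gives
\[
H_pF(x)=V_p(x)+\kappa(p)\Ex e^{-\rho\tau_p}\le F(x).
\]
Since $V_p\le H_pF$ on $D$, Lemma 1 yields
\begin{equation}\label{quant}
\Ex e^{-\rho\sigma}V_p(X_\sigma)\le V(x)+\kappa(p)
\end{equation}
for all $x$ and $\sigma$. Part a) follows from $g\le V_p+\delta(p)$. For b), use (\ref{quant}) along a sequence that realizes the lower limit, together with (\ref{lim}) and Fatou's lemma. In c), part a) gives $U-V\le\varepsilon/(\lambda s)+Ks$, and we take $s=\sqrt{\varepsilon/(K\lambda)}$. $\square$
\medskip

By b), when $V$ is finite, condition (ii) of Theorem 1 may be replaced by the first-order condition $\liminf_{p\downarrow p^*}\kappa(p)=0$. Example 2 below shows that the order $\sqrt\varepsilon$ in c) is attained.

\section{Multi-dimensional diffusion processes.\\ Fixed initial state}

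For a one-dimensional diffusion and $x<p$, the reward $V_p(x)$ is a function of $p$ times a function of $x$. One initial state below $p^*$ therefore decides condition (ii). In higher dimensions this factorization is lost. We show that the conclusion survives under the following assumptions. Let $\Gamma$ be the interior of $G$, and put $d(x)={\rm dist}(x,G)$.

\begin{description}
\item[(B1)] \emph{Process}: $D=\R^n$ and $X$ is the diffusion with generator
$\LL=\frac12\sum A_{ij}\partial_i\partial_j+\sum b_i\partial_i$.
The coefficients are smooth and bounded together with all their derivatives, and the symmetric matrix $A$ is uniformly positive definite.
\item[(B2)] \emph{Regions}: $G\ne\R^n$, and $\Gamma$ is nonempty and connected. There are $N\ge1$ and $r_0>0$ such that $B(z,Nr)\setminus G$ contains a ball of radius $r$ whenever $z\in\partial G$ and $0<r\le r_0$ (the exterior corkscrew property). Moreover,
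\[
N^{-1}d(x)\le q(x)-p^*\le Nd(x)\qquad\text{for }x\notin G.
\]
\item[(B3)] \emph{Payoff}: $g\in C^2(\R^n)$ satisfies (A1), and $g$ and $\LL g$ are bounded on $G_{p_0}$ for some $p_0>p^*$.
\end{description}

The corkscrew property holds, for instance, for bounded Lipschitz regions and for the von Koch snowflake. The region $G$ may be unbounded.

\subsection{Smooth pasting from one initial state}

{\bf Theorem 3.} {\it Assume {\rm(B1)--(B3)} and fix any $x_0\in\Gamma$. The time $\tau_{p^*}$ is optimal in {\rm(\ref{os})} for all $x\in\R^n$ if and only if
\begin{align}
&V\ge g\ \text{ on }G,\label{c1}\\
&\LL g\le\rho g\ \text{ outside }G,\label{c2}\\
&\liminf_{p\downarrow p^*}\frac{V_p(x_0)-V(x_0)}{(p-p^*)^2}<+\infty.\label{c3}
\end{align}
In particular, {\rm(\ref{c3})} holds if $p^*$ is a local maximum point of $p\mapsto V_p(x_0)$.}
\medskip

For smooth regions, the derivative of a reward with respect to the region is an average of the mismatch of normal derivatives; see \cite{CGE}. Under (\ref{c1}) that mismatch has one sign, which explains why a single state should suffice. Under (B2) there may be no normal, so we describe the mismatch by a measure.

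We use standard facts on elliptic operators: interior regularity and Harnack's inequality \cite{GT}, the It\^o--Krylov formula \cite{Kr}, and the Gaussian lower bound for transition densities on bounded time intervals \cite{Ar}. The letters $c,C$ denote positive constants independent of $p$.

Write $\tau=\tau_{p^*}$, $s=p-p^*$, $\Gamma^c=\R^n\setminus\Gamma$, and
\[
f=\LL g-\rho g,\qquad u=V-g,\qquad R_ph(x)=\Ex\int_0^{\tau_p}e^{-\rho t}h(X_t)\,dt .
\]
We also write $\LL=\frac12{\rm div}(A\nabla)+\tilde b\cdot\nabla$, with $\tilde b$ bounded. By (B3) and Dynkin's formula, $V_p-g=R_pf$ for $p^*\le p\le p_0$. Hence
\begin{equation}\label{split}
V_p-V=k_p+R_p(f\II_{\Gamma^c}),\qquad\text{where}\quad k_p=R_p(f\II_\Gamma)-u .
\end{equation}

{\bf Lemma 2.} {\it Under {\rm(B1)} and {\rm(B2)}, $\tau$ is a.s.\ equal to the exit time from $\Gamma$, and $R_p\II_{\Gamma^c}\le Cs^2$ for small $s>0$.}
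\medskip

{\sc Proof.} Let $x\in G_p\setminus\Gamma$. There is $z\in\partial G$ with $|x-z|\le Ns$. For small $s$, the set $B(z,2N^2s)\setminus G$ contains a ball $B(y,2Ns)$. On the open ball $B(y,Ns)$ we have $d>Ns$, and so $q>p$. The Gaussian lower bound gives
\begin{equation}\label{exit}
\Px(\tau_p\le s^2)\ge\Px(X_{s^2}\in B(y,Ns))\ge c .
\end{equation}
For $x\in\partial G$, let $s\to0$ and use Blumenthal's law to get $\Px(\tau=0)=1$. The first assertion follows by the strong Markov property.

Let $M=\sup R_p\II_{\Gamma^c}\le1/\rho$. By the strong Markov property at $\tau$, it suffices to take this supremum over $G_p\setminus\Gamma$. The Markov property at time $s^2$ and (\ref{exit}) then give $M\le s^2+(1-c)M$. $\square$
\medskip

Let $m(dy)=\E^{x_0}[e^{-\rho\tau};\,X_\tau\in dy]$ be the discounted exit distribution from $x_0$.
\medskip

{\bf Lemma 3.} {\it Assume {\rm(B1)--(B3)} and {\rm(\ref{c1})}. Then $u$ is continuous and belongs to $H^1_{\rm loc}(\R^n)$, and $k_p\ge0$ for $p^*<p\le p_0$. The distribution
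\[
\mu=(\LL-\rho)u+f\II_\Gamma
\]
is a nonnegative Radon measure on $\partial G$, and it is absolutely continuous with respect to $m$.}
\medskip

{\sc Proof.} \emph{Continuity.} The function $u=R_{p^*}f$ is bounded and nonnegative, and it vanishes on $\Gamma^c$. In $\Gamma$ the function $V$ is bounded and $\rho$-harmonic, hence smooth. So $u\in C^2(\Gamma)$ and $(\LL-\rho)u=-f$ there. Further, $u(x)\le C(1-\Ex e^{-\rho\tau})$. The function $\Ex e^{-\rho\tau}$ is lower semicontinuous, since $\tau$ is the hitting time of an open set, and it equals $1$ on $\partial G$. Thus $u$ is continuous on $\R^n$.

\emph{Positivity.} We argue as in the proof of Kato's inequality \cite{Ka}. Take a smooth convex function $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta'=1$ on $[2,\infty)$. For $\eta>0$ put $u_\eta=\eta\vartheta(u/\eta)$. This function vanishes near $\Gamma^c$, so $u_\eta\in C^2(\R^n)$. Since $u\ge0$, we have $0\le u-u_\eta\le2\eta$. By convexity $u_\eta\le u\,\vartheta'(u/\eta)$, and therefore
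\begin{equation}\label{kato}
(\LL-\rho)u_\eta\ge-\vartheta'(u/\eta)\,f\quad\text{on }\R^n.
\end{equation}
As $\eta\to0$, the right-hand side converges boundedly to $-f\II_{\{u>0\}}$. This equals $-f\II_\Gamma$ almost everywhere, because the first and second derivatives of a $C^2$ function vanish a.e.\ on its zero set. Hence $\mu\ge0$. Clearly $\mu$ vanishes in $\Gamma$ and outside $G$.

Dynkin's formula with localization, (\ref{kato}) and $u_\eta(X_{\tau_p})=0$ give $u_\eta\le R_p(\vartheta'(u/\eta)f)$. Since $X_t$ has a density, letting $\eta\to0$ yields $k_p\ge0$.

By (\ref{kato}), $\LL u_\eta\ge-C$ uniformly in $\eta$. Multiply this by $\phi^2u_\eta$, where $\phi\in C_c^\infty$, and integrate by parts. Ellipticity and the uniform bound on $u_\eta$ give
\[
\int\phi^2|\nabla u_\eta|^2dx\le C\int(\phi^2+|\nabla\phi|^2)\,dx .
\]
So $u\in H^1_{\rm loc}$.

\emph{Absolute continuity.} The formal adjoint of $\LL$ is $\LL^*=\hat\LL+c_0(x)$. Here $c_0$ is bounded, and $\hat\LL$ generates a diffusion with the same matrix $A$ and another bounded drift. Fix $\gamma>\rho+\sup|c_0|$ and put $Jh(x)=\Ex\int_0^\tau e^{-\gamma t}h(X_t)\,dt$. Consider also the $\hat\LL$-diffusion, discounted at the rate $\gamma-c_0$ and stopped on leaving $\Gamma$. Let $\hat J$ be its Green operator and $\hat H(x,dy)$ its discounted exit distribution. For $h_1,h_2\ge0$,
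\begin{equation}\label{dual}
\int_\Gamma h_1\,Jh_2\,dx=\int_\Gamma h_2\,\hat Jh_1\,dx .
\end{equation}
Indeed, this is Green's identity in a smooth bounded domain, and it passes to $\Gamma$ by exhaustion and monotone convergence.

We have $u=Jf_1$, where $f_1=f+(\gamma-\rho)u$ is bounded on $\Gamma$. Let $\phi\in C_c^\infty(\R^n)$ and $h=(\gamma-\LL^*)\phi$. Dynkin's formula gives $\hat Jh=\phi-\hat H\phi$ on $\Gamma$. By (\ref{dual}) with $h_1=|h|$ and $h_2=1$, the function $\hat J|h|$ is integrable over $\Gamma$. Hence $\hat m=\int_\Gamma\hat H(x,\cdot)\,dx$ is a Radon measure, and
\[
\int\phi\,d\mu=\int_\Gamma(f_1\phi-h\,Jf_1)\,dx=\int_\Gamma f_1\,(\phi-\hat Jh)\,dx=\int_\Gamma f_1\,\hat H\phi\,dx .
\]
It follows that $\mu\le C\hat m$.

Now let $m(E)=0$. The nonnegative $\rho$-harmonic function $\Ex[e^{-\rho\tau};\,X_\tau\in E]$ vanishes at $x_0$. Since $\Gamma$ is connected, it vanishes throughout $\Gamma$. By Girsanov's theorem the laws of the two diffusions are equivalent on finite time intervals, so $\hat H(x,E)=0$ for all $x\in\Gamma$. Thus $\hat m(E)=0$ and $\mu(E)=0$. $\square$
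\medskip

The next statement shows that any failure of smooth pasting can be seen from $x_0$.
\medskip

{\bf Proposition 1.} {\it Assume {\rm(B1)--(B3)} and {\rm(\ref{c1})}.

{\rm a)} If $\mu=0$, then $V\in C^1(\R^n)$, $\nabla V=\nabla g$ on $\partial G$, and $V_p-V=R_p(f\II_{\Gamma^c})$ for $p^*<p\le p_0$.

{\rm b)} If $\mu\ne0$, then $(V_p(x_0)-V(x_0))/(p-p^*)^2\to+\infty$ as $p\downarrow p^*$.}
\medskip

{\sc Proof.} a) Here $(\LL-\rho)u=-f\II_\Gamma$ in all of $\R^n$, and the right-hand side is bounded. So $u\in W^{2,r}_{\rm loc}$ for every $r<\infty$, and in particular $u\in C^1$. Its gradient vanishes on $\partial G$, where $u$ attains its minimum. The It\^o--Krylov formula gives $u=R_p(f\II_\Gamma)$, so $k_p=0$ in (\ref{split}).

b) By (\ref{split}) and Lemma 2, it suffices to prove that $k_p(x_0)/s^2\to\infty$. Choose a ball $B$ with $\mu(B)>0$. By Lemma 3 we may define
\[
\nu=\II_B\min(1,d\mu/dm)\,m .
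\]
This measure does not depend on $p$. It satisfies $\nu\le\mu$ and $\nu\le m$, and its mass $|\nu|$ lies in $(0,1]$.

The strong Markov property at $\tau$ gives $R_p(f\II_\Gamma)(x_0)=u(x_0)+\int R_p(f\II_\Gamma)\,dm$. Since $u=0$ on $\partial G$ and $k_p\ge0$,
\begin{equation}\label{mean}
k_p(x_0)=\int k_p\,dm\ge\int k_p\,d\nu .
\end{equation}

In the open set $\{q<p\}$, which contains $G$, the function $R_p(f\II_\Gamma)$ belongs to $W^{2,r}_{\rm loc}$ for all $r<\infty$, and $\rho-\LL$ maps it to $f\II_\Gamma$. So in this set $k_p$ is continuous, lies in $H^1_{\rm loc}$ and satisfies $(\rho-\LL)k_p=\mu$. By mollification, this equation may be tested with any continuous $H^1$ function of compact support in $\{q<p\}$.

We use Moser's test function $\phi^2/(k_p+\eta)$ (see \cite{Mo}), where $\eta>0$ and $\phi$ is Lipschitz with compact support in $\{q<p\}$. With $\xi=\phi\nabla k_p/(k_p+\eta)$, we obtain
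\begin{align}
\int\frac{\phi^2\,d\mu}{k_p+\eta}
&\le\int\Big(A\xi\cdot\nabla\phi-\tfrac12A\xi\cdot\xi-\phi\,\tilde b\cdot\xi+\rho\phi^2\Big)dx\notag\\
&\le C\int(|\nabla\phi|^2+\phi^2)\,dx .\label{log}
\end{align}
The last step uses ellipticity, and $C$ does not depend on $\eta$ or $p$.

Fix $\phi_0\in C_c^\infty$ with $\phi_0=1$ on $B$, and take $\phi=\phi_0\,(1-2Nd/s)^+$. By (B2), $q\le p^*+s/2$ on the support of $\phi$. Also $\phi=1$ on $B\cap G$, which carries $\nu$. Since $|\nabla d|\le1$, and $\nabla d=0$ a.e.\ on $G$, the right-hand side of (\ref{log}) is at most
\[
e(s)=C+Cs^{-2}\,{\rm vol}\big(\{0<d<s\}\cap{\rm supp}\,\phi_0\big).
\]
The sets in this formula are bounded and decrease to the empty set, so $s^2e(s)\to0$. By the Cauchy--Schwarz inequality, (\ref{mean}) and (\ref{log}),
\[
|\nu|^2\le\int(k_p+\eta)\,d\nu\int\frac{d\nu}{k_p+\eta}\le(k_p(x_0)+\eta)\,e(s).
\]
Letting $\eta\to0$ gives $k_p(x_0)/s^2\ge|\nu|^2/(s^2e(s))\to\infty$. $\square$
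\medskip

{\sc Proof of Theorem 3.} If $U=V$, then (\ref{c1}) and (\ref{c3}) are clear. Also $U=g$ outside $G$, so Dynkin's formula in small balls gives (\ref{c2}).

Conversely, (\ref{c1}), (\ref{c3}) and Proposition 1 imply $\mu=0$. By (\ref{c2}) and continuity, $f\le0$ on $\Gamma^c$. Hence $V_p-V=R_p(f\II_{\Gamma^c})\le0$ on $\R^n$ for $p^*<p\le p_0$, which gives condition (ii) of Theorem 1. For $x\notin G$, It\^o's formula shows that $e^{-\rho(t\wedge T)}g(X_{t\wedge T})$ is a nonnegative local supermartingale, hence a supermartingale. Since $V=g$ on $\Gamma^c$, this gives (iii). Theorem 1 now applies. $\square$

\subsection{Application to real options}

\paragraph{Investment timing with a general factor process.}
Let $q(X_t)$ be the present value of a project and $I$ its cost, so that $g=q-I$. The state may include other factors, such as a stochastic growth rate or volatility. Suppose that $X$ has continuous paths, that $\zeta=\infty$, and that
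\[
dq(X_t)=a(X_t)\,dt+v(X_t)\,dw_t
\]
with continuous functions $a,v$ and a Wiener process $w$. Assumptions (B1)--(B3) are not needed here. Put $\Psi_p(x)=\Ex e^{-\rho\tau_p}$. The following is a multi-factor counterpart of \cite[Theorem 5]{AS}.
\medskip

{\bf Corollary 2.} {\it In this model, let $p^*\ge I$ and $v\ne0$ on $\{q=p^*\}$. Investing at time $\tau_{p^*}$ is optimal for all initial states if and only if}
\begin{align*}
&q(x)-I\le(p^*-I)\Psi_{p^*}(x)&&\text{for }q(x)<p^*,\\
&(p-I)\Psi_p(x)\le p^*-I&&\text{for }q(x)=p^*<p,\\
&a(x)\le\rho\,(q(x)-I)&&\text{for }q(x)>p^*.
\end{align*}

{\sc Proof.} From a point of $\{q=p^*\}$ we have $\tau_{p^*}=0$ a.s., by a time change and the law of the iterated logarithm. So $V=g$ on $\{q\ge p^*\}$. Also $V_p=(p-I)\Psi_p$ on $G_p$. Thus the first condition is (i). The second is clearly necessary, and it implies (ii) because $V_p=H_{p^*}V_p$ for $p>p^*$. The third implies (iii) by It\^o's formula, as in the proof of Theorem 3. If it fails at $x$, then waiting until the exit from a small ball around $x$ is strictly better than stopping at once. $\square$

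\paragraph{Investment triggered by a price index.}
Let $S^1_t,\dots,S^n_t$ be geometric Brownian motions with growth rates $a_i$ and a nonsingular covariance matrix. Let the payoff be $\sum S^i-I$. By an \emph{index} we mean a function $Q:(0,\infty)^n\to(0,\infty)$ that is nondecreasing in each price, is homogeneous of degree one, and satisfies $Q(S)\ge c\max_iS^i$ for some $c>0$. It need not be differentiable.
\medskip

{\bf Corollary 3.} {\it Fix an index $Q$, a level $P^*>0$ and one price vector $S_0$ with $Q(S_0)<P^*$. Investing when $Q$ first exceeds $P^*$ is optimal for all initial prices if and only if the following conditions hold:

{\rm1)} $\sum S^i\ge I$ and $\sum(\rho-a_i)S^i\ge\rho I$ on $\{Q\ge P^*\}$;

{\rm2)} the expected reward of this rule is at least $\sum S^i-I$ on $\{Q<P^*\}$;

{\rm3)} among all levels of the index, $P^*$ is best for the initial vector $S_0$.}
\medskip

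{\sc Proof.} Pass to logarithmic prices and put $q(x)=\log Q(e^{x_1},\dots,e^{x_n})$ and $p^*=\log P^*$. Then $q$ is nondecreasing in each variable, and $q(x+t{\bf e})=q(x)+t$ for ${\bf e}=(1,\dots,1)$. Hence $q$ is $1$-Lipschitz, and $q-p^*\le d\le\sqrt n\,(q-p^*)$ outside $G$. The set $\Gamma=\{q<p^*\}$ lies below a continuous graph in the direction ${\bf e}$, so it is connected. For $z\in\partial G$, the orthant $z+(0,\infty)^n$ misses $G$. Thus (B1) and (B2) hold.

The prices are bounded on each $G_p$, so (B3) reduces to the first inequality in 1). That inequality is necessary because $U\ge0$. Finally, $\LL g-\rho g=\rho I-\sum(\rho-a_i)S^i$, and Theorem 3 applies. $\square$

\section{Best thresholds that do not solve\\ the stopping problem}

In both examples, $X=(Y,W)$ is a standard planar Brownian motion, $\rho=1/2$, $q(y,w)=y$ and $p^*=0$.
\medskip

{\bf Example 1.} {\it Assumption {\rm(A2)} cannot be omitted from Theorem 1.}
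\smallskip

Let $g$ be the indicator of the set $E=\{0\}\times{\cal C}$, where ${\cal C}$ is the middle-thirds Cantor set. From any point off the line $\{y=0\}$, the first hitting distribution of this line has a density. So it gives no mass to $E$. Hence $V_p=g$ for $p\le0$ and $V_p=0$ for $p>0$. For $y>0$, both sides of (\ref{exc}) with $F=V$ vanish.

Thus $\tau_0$ is the best threshold rule for every initial state, and (A1) and (i)--(iii) hold. However, $E$ has positive Hausdorff dimension and so is not polar. Therefore $U>0=V$ outside $E$.
\medskip

{\bf Example 2.} {\it The exponent $1/2$ in Theorem 2 is sharp. Moreover, for a payoff that is only continuous, one initial state is not enough.}
\smallskip

Let $\Lambda$ be the local time (occupation density) of $Y$ at zero, and let $\chi(w)=\min\{1,(|w|-1)^+\}$. For a small $k>0$ define, with $x=(y,w)$,
\[
g(x)=\Ex\int_0^\infty e^{-t/2}(\chi(W_t)-k)\,d\Lambda_t
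=\int_0^\infty e^{-t/2}(\chi_t(w)-k)\,n_t(y)\,dt .
\]
Here $n_t(y)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$ and $\chi_t(w)=\Ex\chi(W_t)$. The function $g$ is bounded and continuous. Below, $c_1,c_2,\dots$ are positive absolute constants.

For $t\ge1$ we have $\chi_t\ge c_1$. The share of the integral $\int_0^\infty e^{-t/2}n_t(y)\,dt=e^{-|y|}$ that comes from $t\ge1$ is smallest at $y=0$, because $e^{-y^2/(2t)}$ increases with $t$. Hence $g\ge0$ for all small $k$.

By the strong Markov property, for any stopping time $\sigma$,
\begin{equation}\label{gain}
\Ex e^{-\sigma/2}g(X_\sigma)-g(x)=\Ex\int_0^\sigma e^{-t/2}(k-\chi(W_t))\,d\Lambda_t .
\end{equation}
No local time accrues before $Y$ reaches zero. So $V_p=g$ for $p\le0$, and (i) and (iii) hold. For $p>0$ and $y\le p$, the reflection principle gives
\begin{equation}\label{refl}
V_p(x)-V(x)=\int_0^\infty e^{-t/2}(k-\chi_t(w))\,[n_t(y)-n_t(2p-y)]\,dt .
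\end{equation}
The bracket is nonnegative. Its integral against $e^{-t/2}dt$ equals $e^{-|y|}-e^{y-2p}$, which is at most $2\bar p$ with $\bar p=\min(p,1)$. Also $\Ex e^{-\tau_p/2}\le e^{-p}$ for $x\in G$. So (\ref{lin}) holds with $K=2$, $\lambda=1/2$ and $s_0=1$, independently of $k$.

For $y=0$ and $1\le t\le2$, the bracket in (\ref{refl}) is at least $c_2\bar p^{\,2}$. Hence on the line $\{y=0\}$,
\[
V_p-V\le2k\bar p-c_3\bar p^{\,2}\le k^2/c_3 .
\]
By the strong Markov property at the first visit to this line, $V_p-V\le k^2/c_3$ everywhere. So $\tau_0$ is $\varepsilon$-optimal in the whole family, for all initial states, with $\varepsilon=k^2/c_3$.

Now let $\sigma$ be the exit time of $W$ from $(-1,1)$. Then $\chi(W_t)=0$ before $\sigma$, and (\ref{gain}) gives
\[
U(0,0)-V(0,0)\ge k\,\E^{(0,0)}\int_0^\sigma e^{-t/2}d\Lambda_t=c_4\sqrt\varepsilon .
\]
Letting $k\to0$ shows that the order in Theorem 2 c) cannot be improved.

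Finally, take $x_0=(-1,0)$. For $1\le t\le2$, the bracket in (\ref{refl}) is now at least $c_5\bar p$. So for small $k$ and all $p>0$,
\[
V_p(x_0)-V(x_0)\le(2k-c_6)\,\bar p\le0 .
\]
Thus $p^*=0$ is a best threshold for $x_0$, and (i) and (iii) hold. Yet (\ref{gain}) with the same $\sigma$ gives $U(x_0)>V(x_0)$. So smoothness of the payoff cannot be weakened to continuity in Theorem 3, even if (\ref{c2}) is read as condition (iii).

\end{document}
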